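\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Regularity from the duBois-Reymond Condition Alone for a Class of
Scalar Integral Functionals of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\emph{For scalar variational integrals of any order $m\ge2$, we prove
that an upper bound on the Ostrogradsky energy, in the sense of distributions,
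makes the $m$-th derivative locally bounded. The function need not be a
minimizer or satisfy the Euler-Lagrange equation. The Lagrangian is convex and
coercive in the highest derivative, with no upper bound on its growth, and obeys
conditions of Tonelli-Morrey type in the other variables. The statement is false
for vector valued functions in every order $m\ge2$. For autonomous Lagrangians
of this class with power growth, we deduce regularity of minimizers under any
constraint that is invariant under changes of time. We also prove a sharp form
of the estimate for sufficiently smooth rest-to-rest motions, when the
Lagrangian depends only on the highest derivative.}
\end{abstract}

\section{Introduction}

Given a real function $\cL(t,x^0,\dots,x^m)$, consider the problem of minimizing
\begin{equation}\label{Pm}
J[x]=\int_a^b\cL\big(t,x(t),\dot x(t),\dots,x^{(m)}(t)\big)\,dt \tag{$P_m$}
\end{equation}
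over a class $\mathcal X$ of functions. Tonelli's existence theory produces
minimizers with $x^{(m)}$ integrable, whereas the classical necessary conditions
require $x^{(m)}$ to be bounded. Regularity theory has to pass from the first
property to the second.

For autonomous problems with $m=1$ there is a simple mechanism for this. Varying
the time parametrization gives the duBois-Reymond condition: the energy
$\dot x\,\partial\cL/\partial\dot x-\cL$ is constant. For a convex and coercive
Lagrangian the energy tends to $+\infty$ with $|\dot x|$, so $\dot x$ is
bounded. This mechanism underlies the theorems of Clarke and Vinter \cite{CV85},
Ambrosio, Ascenzi and Buttazzo \cite{AAB}, and Dal Maso and Frankowska
\cite{DF}. It needs only an upper bound on the energy, and it survives any
constraint that is preserved by changes of time.

For $m>1$ the conserved quantity is Ostrogradsky's energy
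\begin{equation}\label{ostro}
\cE=\sum_{j=1}^m\pi_jx^{(j)}-\cL,\qquad
\pi_m=\frac{\partial\cL}{\partial x^m},\qquad
\pi_j=\frac{\partial\cL}{\partial x^j}-\dot\pi_{j+1}.
\end{equation}
It is linear in $\pi_1,\dots,\pi_{m-1}$, so its value at a point gives no bound
on $x^{(m)}$ there. For instance, $\cL=(x^{(3)})^2$ gives
$\cE=(x^{(3)})^2-2\ddot x\,x^{(4)}+2\dot x\,x^{(5)}$. The higher-order
regularity theorems of Clarke and Vinter \cite{CV90}, Sarychev and Torres
\cite{ST}, and Bernis, Bettiol and Mariconda \cite{BBM} concern minimizers, and
use conditions of Euler-Lagrange or Pontryagin type. Some restriction on the
Lagrangian is unavoidable, since Sarychev \cite{Sar} found autonomous
second-order problems with the Lavrentiev phenomenon.

Sidi Ammi and Torres \cite{SAT,SAT2} proposed to recover the first-order
mechanism: to write a duBois-Reymond condition valid for unbounded derivatives,
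and to deduce regularity from that condition only. For $m=2$ their argument goes
through a bound on the product $\dot x\,\partial\cL/\partial\ddot x$. Such a
bound does not control $\ddot x$ near the zeros of $\dot x$. Moreover, their
superlinearity hypothesis keeps $\partial\cL/\partial\ddot x$ away from zero,
which excludes coercive Lagrangians. The zeros of $\dot x$ are the real
difficulty: there the duBois-Reymond condition is weaker than the Euler-Lagrange
equation, and they may form a complicated set.

We show that their programme can be carried out in every order for scalar
functions, and that it fails for vector valued ones.
\begin{enumerate}
\item[(i)] Let $\cL$ be convex and coercive in $x^m$ and satisfy conditions of
Tonelli-Morrey type in the other variables, namely (A1)--(A3) below. If $x$ is
scalar, $x^{(m)}\partial\cL/\partial x^m$ is integrable, and the distribution
$\cE$ is bounded above, then $x^{(m)}$ is locally bounded
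(Theorem~\ref{main}). No minimality is assumed.
\item[(ii)] If $\cL=F(x^m)$ with $F$ convex and $C^1$, then sufficiently smooth
scalar rest-to-rest motions satisfy the first-order inequality without loss:
$x^{(m)}F'(x^{(m)})-F(x^{(m)})\le\esssup\cE$ (Theorem~\ref{sharp}).
\item[(iii)] For every $m\ge2$ and $\cL=|x^m|^2$, there is a plane curve with
$\cE=0$ and unbounded $x^{(m)}\in L^2$ (Example~\ref{vector}).
\end{enumerate}

The closest results known to us come from other subjects. Iwaniec, Kovalev and
Onninen \cite{IKO} derive Lipschitz regularity from inner-variational equations
alone, for first-order integrals of planar mappings with nonnegative Jacobian.
For $\cL=(x^m)^2$, the energy is the quadratic invariant of null splines in
Shadrin's proof of de Boor's conjecture \cite{Sha}. His knot-independent bound
for the middle derivative of those splines is the special case of (ii) in which
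$x$ is a spline and $\cE$ is constant, with a constant depending on $m$. De
Philippis, Hirsch and Nahon \cite{DHN} bound the highest derivatives of
minimizers of higher-order Bernoulli problems, and also study non-minimizing
solutions of Bernoulli problems. Our division of the scales into a nonlinear and
an almost linear range is a familiar scheme in free boundary theory. We use no
theorem from these works.

\section{Outline of the paper and hypotheses}

Section~\ref{sec:dbr} defines the energy as a distribution and proves the sharp
inequality. Section~\ref{sec:reg} contains the regularity theorem, its
consequences, examples showing its limits, and its proof.

Throughout, $m\ge2$, and $x$ is real valued except in Example~\ref{vector}. We
write $x\in W_m^p$ if $x^{(m-1)}$ is absolutely continuous and $x^{(m)}\in L^p$.
A \emph{rest point} is a time at which $\dot x=\dots=x^{(m-1)}=0$. Put
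\[
z=(t,x^0,\dots,x^{m-1}),\qquad w=x^m,\qquad
\cL_j=\frac{\partial\cL}{\partial x^j},\qquad \cH=w\cL_m-\cL .
\]
The Lagrangian is Borel measurable, bounded on bounded sets, and $C^1$ in
$(x^1,\dots,x^m)$ for each $(t,x^0)$. We assume that for every compact
$\mathcal K\subset[a,b]\times\R^m$ there are a constant $c$ and a bounded
nondecreasing function $\omega\ge0$, with $\omega(0+)=0$, such that for
$z,z'\in\mathcal K$ and $w\in\R$:
\begin{description}
\item[(A1)] $\cL(z,\cdot)$ is convex, and $\cL(z,w)/|w|\to+\infty$ as
$|w|\to\infty$, uniformly on $\mathcal K$;
\item[(A2)] $|\cL_j(z,w)|\le c\,(1+|\cH(z,w)|)$ for $1\le j\le m-1$;
\item[(A3)] $|\cL(z',w)-\cL(z,w)|\le\omega(|z-z'|)\,|\cH(z,w)|+c$.
\end{description}
Two further conditions are used only where stated:
\begin{description}
\item[(A4)] $\cL(z,-w)\le c\,(1+|\cL(z,w)|)$;
\item[(A5)] $c^{-1}|w|^p-c\le\cL(z,w)\le c\,(1+|w|^p)$, for a fixed $p>1$.
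\end{description}
Note that (A5) implies (A4).

\begin{remark}
Conditions (A1)--(A3) hold for $\cL=F(w)+V(t,x^0)$, where $F$ is any convex
superlinear $C^1$ function and $V$ is any locally bounded Borel function. They
also hold for a $C^1$ Lagrangian that satisfies (A1), the Tonelli-Morrey
condition $|\partial\cL/\partial z|\le c(1+|\cL|)$, and
$w\cL_m\ge q\cL-c$ for some $q>1$.
\end{remark}

We call $x\in W_m^1$ \emph{admissible} if $x^{(m)}\cL_m$ is integrable along
$x$. Along $x$ we write $z(t)$, $w(t)$, and
\[
\ell=\cL,\qquad \sigma=\cL_m,\qquad H=\sigma w-\ell .
\]
Convexity gives
\begin{equation}\label{fenchel}
\sigma(t)\,v\le H(t)+\cL(z(t),v)\qquad\text{for all }v\in\R .
\end{equation}
Subtracting a constant from $\cL$ preserves the hypotheses and adds that
constant to $H$ and $\cE$. In Section~\ref{sec:reg} we may therefore assume that
$\cL(z(t),0)\le-1$ for all $t$. Then \eqref{fenchel} with $v=0,\pm1$, together
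with (A1) and (A2), gives (enlarging $c$ if necessary)
\begin{equation}\label{basic}
\begin{gathered}
H\ge1,\qquad \ell\ge-c,\qquad |\cL_j|\le CH\quad(1\le j\le m),\\
|\sigma w|\le H+|\ell|,\qquad |w|\le\eps|\ell|+C_\eps\quad(\eps>0).
\end{gathered}
\end{equation}
In particular $H$, $\ell$ and $\cL_1,\dots,\cL_m$ are integrable along an
admissible function. Since $\ell\le\sigma w$, (A1) also shows that \emph{$w$ is
bounded on every set on which $\sigma$ is bounded.}

\section{Generalized duBois-Reymond condition and a sharp energy inequality}
\label{sec:dbr}

\subsection{The energy as a distribution}

For a test function $\varphi$ put $A_0\varphi=0$ and, for $1\le j\le m$,
\begin{equation}\label{Aj}
A_j\varphi=(A_{j-1}\varphi)'+\varphi\,x^{(j)}
=\sum_{i=1}^j\binom ji\varphi^{(i-1)}x^{(j-i+1)} .
\end{equation}
The \emph{energy} of an admissible function is the distribution on $(a,b)$
given by
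\begin{equation}\label{weak}
\langle\cE,\varphi\rangle
=\int_a^b\Big(\sum_{j=1}^m\cL_j\,A_j\varphi-\ell\,\varphi\Big)\,dt .
\end{equation}
For smooth data, substituting $\cL_j=\pi_j+\dot\pi_{j+1}$ (with $\pi_{m+1}=0$)
and integrating by parts gives back \eqref{ostro}. In the autonomous case, the
duBois-Reymond condition says that $\cE$ is constant. Its relation to changes of
time is the usual one.

\begin{proposition}\label{variation}
Let $\cL$ be autonomous and satisfy {\rm(A1)--(A3)} and {\rm(A5)}, and let
$x\in W_m^p$. For $\varphi\in C_c^\infty(a,b)$ and small $|\lambda|$, put
$\theta_\lambda(t)=t+\lambda\int_a^t\varphi$ and
$x_\lambda=x\circ\theta_\lambda^{-1}$. Then $x$ is admissible and
\[
\frac{d}{d\lambda}\Big|_{\lambda=0}J[x_\lambda]=-\langle\cE,\varphi\rangle ,
\]
where $J[x_\lambda]$ is the integral over $[a,\theta_\lambda(b)]$.
\end{proposition}

\begin{proof}
The functions $X_j=x_\lambda^{(j)}\circ\theta_\lambda$ satisfy $X_0=x$ and
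$X_j=X_{j-1}'/(1+\lambda\varphi)$. Hence $\partial_\lambda X_j=-A_j\varphi$ at
$\lambda=0$. Moreover, $|X_j|+|\partial_\lambda X_j|$ is at most $C$ for $j<m$,
and at most $C(1+|w|)$ for $j=m$. Convexity and (A5) give
$|\cL_m|\le C(1+|w|^{p-1})$, and then (A2) gives $|\cL_j|\le C(1+|w|^p)$. So $x$
is admissible, and
$J[x_\lambda]=\int_a^b\cL(X_0,\dots,X_m)(1+\lambda\varphi)\,dt$ can be
differentiated under the integral sign.
\end{proof}

\subsection{A sharp energy inequality}

The next theorem is not needed in Section~\ref{sec:reg}. It shows, in the
simplest setting, why an indefinite energy controls the highest derivative: the
partial sums of \eqref{ostro} obey a maximum principle.

\begin{theorem}\label{sharp}
Let $\cL=F(w)$, where $F$ is any convex $C^1$ function. Let $x\in C^m[a,b]$ be
scalar, with rest points at $a$ and $b$, and suppose that
$F'(x^{(m)})\in W_{m-1}^\infty$. Then
\begin{equation}\label{erdmann}
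x^{(m)}F'(x^{(m)})-F(x^{(m)})\le\esssup_{[a,b]}\cE\qquad\text{on }[a,b].
\end{equation}
\end{theorem}

\begin{proof}
Subtracting an affine function from $F$ changes both sides by the same constant.
So assume $F\ge0=F(0)$, which gives $H\ge0$. We have
$\pi_j=(-1)^{m-j}\sigma^{(m-j)}$. Put
\[
E_j=-F(w)+\sum_{i=j}^m\pi_ix^{(i)}\qquad(1\le j\le m+1),
\]
so that $E_1=\cE$, $E_m=H$ and $E_{m+1}\le0$. By convexity,
\[
w(t)\big(\sigma(s)-\sigma(t)\big)\le H(s)-H(t)\le w(s)\big(\sigma(s)-\sigma(t)\big).
\]
Thus $H$ is Lipschitz and $\dot H=w\dot\sigma$. Since $\pi_i=-\dot\pi_{i+1}$,
the derivative of $E_j$ telescopes:
\begin{equation}\label{telescope}
\dot E_j=x^{(j)}\dot\pi_j\qquad(2\le j\le m).
\end{equation}

Let $M=\esssup\cE$. At the rest points $a$ and $b$, the functions
$E_2,\dots,E_m$ are all equal to $H$, and so is the essential limit of $E_1$.
Hence $M\ge0$, and $E_j\le M$ at both endpoints. Suppose that
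\[
U=\max_{2\le j\le m}\,\max_{[a,b]}E_j>M .
\]
Take the smallest $j\ge2$ with $\max E_j=U$, and a connected component $S$ of
$\{E_j=U\}$. It is a compact interval, possibly a point, inside $(a,b)$.

By the choice of $j$, the product $\pi_{j-1}x^{(j-1)}=E_{j-1}-E_j$ is bounded
above by a negative constant almost everywhere on an open interval containing
$S$. Both factors are bounded and the second is continuous. So
$\dot\pi_j=-\pi_{j-1}$ has a fixed sign there and stays away from zero, and we
may use $s=\pi_j$ as independent variable. Put $f(s)=E_j-U$. By
\eqref{telescope}, $f$ is $C^1$ with $f'=x^{(j)}$. Therefore
\[
f\le0,\qquad f-sf'=E_{j+1}-U\le0 ,
\]
and $f(s)/s$ is nondecreasing on each side of $s=0$.

The set $S$ corresponds to a component $[s_0,s_1]$ of $\{f=0\}$, on which
$f'=0$. If $s_1\ge0$, then $f(s)/s\to0$ as $s\downarrow s_1$, so $f\ge0$ just to
the right of $s_1$. If $s_1<0$, then $f(s)/s\to0$ as $s\uparrow s_0$, so $f\ge0$
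just to the left of $s_0$. In both cases $f$ vanishes on an interval larger than
$[s_0,s_1]$, a contradiction. Hence $H\le U\le M$.
\end{proof}

\begin{example}
Equality occurs in every order. Take $F(w)=w^2$ and $\dot x=(1-t^2)^{m-1}$ on
$[-1,1]$. Then $x^{(2m)}=0$, so $\cE$ is constant and equals $x^{(m)}(1)^2$.
Here \eqref{erdmann} is the classical bound $|P_{m-1}|\le P_{m-1}(1)$ for
Legendre polynomials.
\end{example}

\section{Regularity result for scalar problems}\label{sec:reg}

\begin{theorem}\label{main}
Let $m\ge2$, let $\cL$ satisfy {\rm(A1)--(A3)}, and let $x$ be a scalar
admissible function.
\begin{enumerate}
\item[\rm(i)] If $\cE\le M$ in the sense of distributions for some constant $M$,
then $x^{(m)}$ is essentially bounded on every compact subinterval of $(a,b)$.
\item[\rm(ii)] If $\cE\in L^\infty(a,b)$ and {\rm(A4)} holds, then
$x\in W_m^\infty$ on all of $[a,b]$.
\end{enumerate}
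\end{theorem}

The theorem applies to constrained problems whose minimizers need not satisfy
the Euler-Lagrange equation. We keep the notation of
Proposition~\ref{variation}.

\begin{corollary}\label{cor}
Let $\cL$ be autonomous and satisfy {\rm(A1)--(A3)} and {\rm(A5)}.
\begin{enumerate}
\item[\rm(a)] Let $\mathcal X\subset W_m^p$ be any class of scalar functions on
$[a,b]$ that is stable under composition with the smooth diffeomorphisms of
$[a,b]$ equal to the identity near $a$ and $b$. Then every minimizer of $J$ over
$\mathcal X$ belongs to $W_m^\infty$. In particular, if the minimum is attained,
there is no Lavrentiev gap:
$\inf_{\mathcal X}J=\inf_{\mathcal X\cap W_m^\infty}J$.
\item[\rm(b)] Let the final time be free, and let $\mathcal X$ be any class of
scalar $W_m^p$ functions that is stable under slowing down, that is, under
$x\mapsto x_\lambda$ with $\varphi\ge0$ and $\lambda\ge0$. Then every minimizer
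of $J$ over $\mathcal X$ has $x^{(m)}$ locally bounded in the interior of its
interval of definition.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), Proposition~\ref{variation} gives $\langle\cE,\varphi\rangle=0$
whenever $\int\varphi=0$, so $\cE$ is constant. In case (b) it gives $\cE\le0$.
Now apply Theorem~\ref{main}.
\end{proof}

Case (a) allows any boundary conditions, bounds on $x$, monotonicity, an
infinite sequence of levels to be visited in order, or an arbitrary set of
levels at which $\dot x$ must vanish. Case (b) allows in addition a speed limit
$|\dot x|\le v(x)$, with no regularity assumed of $v$.

\begin{example}\label{vector}
The theorem fails for vector valued functions, for every $m\ge2$. Let
$\cL=|w|^2$ and $x=(x_1,x_2)$, so that $\cE=\cE[x_1]+\cE[x_2]$. Take
$x_2=t_+^{m-1/4}$, whose $m$-th derivative is square integrable and unbounded
near $0$. By \eqref{weak}, $\cE[x_2]$ is a combination of the distributions
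$(t_+^{i-3/2})^{(i-1)}$, $1\le i\le m$. So it equals $\gamma t_+^{-1/2}$ for a
constant $\gamma$. The equation $\cE[x_1]=-\gamma t_+^{-1/2}$ has the form
\[
2(-1)^{m-1}\dot x_1x_1^{(2m-1)}+Q\big(\ddot x_1,\dots,x_1^{(2m-2)}\big)
=-\gamma t_+^{-1/2},
\]
with $Q$ quadratic. By Carath\'eodory's theorem it has a solution
$x_1\in W_{2m-1}^1$ near $0$ with $\dot x_1(0)=1$. Then $x\in W_m^2$ and
$\cE=0$, but $x^{(m)}$ is unbounded at an interior point.
\end{example}

\begin{example}
Hypothesis (A1) alone is not enough. Consider the Lagrangian
$\cL=G+\eps\ddot x^2$, $G=(x^2-\dot x^5)^2\ddot x^{22}$, of \cite{CV90}, which
is also discussed in \cite{SAT}. On $[-1,1]$ take $x=kt_+^{5/3}$, with $k>0$
such that $\dot x^5=\frac45x^2$. All terms in \eqref{weak} are integrable. Since
$\dot x\cL_1=-40G$ and $(\sigma\dot x)'=\frac12\sigma w$,
\[
\cE=\dot x\cL_1+2\sigma w-\ell-(\sigma\dot x)'=2\eps\ddot x^2-8G .
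\]
Both $G$ and $\ddot x^2$ are positive multiples of $t_+^{-2/3}$. So $\cE=0$ for
a suitable $\eps>0$, while $\ddot x$ is unbounded.
\end{example}

\begin{example}
Let $\cL=w^2$. The function $x=t^{m-1}|t|$ has the same constant energy as
$t^m$, so boundedness cannot be improved to continuity. For $m=2$ and
$\dot x=1-t^{3/4}$ on $[0,1]$, the energy
$\frac{15}{16}t^{-1/2}-\frac38t^{-5/4}$ is bounded above and $\ddot x$ is
unbounded. So an upper bound alone does not give regularity at the endpoints.
\end{example}

The rest of this section proves Theorem~\ref{main}. We assume \eqref{basic} and
$\cE\le M$, with $M\ge0$. Then $M-\cE$ is a nonnegative distribution, so $\cE$
is a Radon measure on $(a,b)$.

We work around a centre $t_0$, translated to $0$, and put
\[
N(r)=\max_{1\le j\le m-1}|x^{(j)}(0)|\,r^{j-m},\qquad
\alpha(r)=\frac1r\int_{-r}^rH,\qquad \beta(r)=\frac1r\int_{-r}^r|\ell| .
\]
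Both $N(r)$ and $rN(r)$ are nonincreasing. We bound $\alpha+\beta$ at the scales
where $N$ is small. At much smaller scales $x$ is close to a nonconstant
polynomial, and a linear estimate takes over. Unless stated otherwise, constants
$C$ may depend on $m$, $\cL$, $M$ and $x$, but not on the centre or the radii.

We record two estimates used in both ranges. By \eqref{basic},
\begin{equation}\label{equi}
\frac1r\int_{-\delta r}^{\delta r}|w|\le\eps\beta(r)+2\delta C_\eps
\qquad(0<\delta\le1,\ \eps>0).
\end{equation}
Next fix $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on
$[-1,1]$, and put $\chi_\rho(t)=\chi(t/\rho)$. Suppose that $\rho\le1$ and
$|x^{(l)}|\le\Lambda\rho^{m-l}$ on $[-2\rho,2\rho]$ for $1\le l\le m-1$. By
\eqref{Aj}, the functions $A_j\chi_\rho$ $(j<m)$ and
$A_m\chi_\rho-m\chi_\rho w$ are bounded by $C\Lambda$. Hence
\begin{equation}\label{bump}
\Big|\langle\cE,\chi_\rho\rangle-\int\chi_\rho\big(mH+(m-1)\ell\big)\Big|
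\le C\Lambda\int_{-2\rho}^{2\rho}H .
\end{equation}

\subsection{Scales at which the motion is almost at rest}

We test the energy against the kernel
\[
g(t)=\frac{r}{(|t|+r)^2}.
\]
For this kernel the indefinite terms in \eqref{weak} add up to an average of
$w$, which convexity controls. Define
\[
\omega_R=\sup_{0\le t-s\le2R}\Big(\omega\big(|z(t)-z(s)|\big)+\int_s^t|w|\Big),
\]
which tends to $0$ with $R$. Write $x=P+u$, where $P$ is the Taylor polynomial
of degree $m-1$ at $0$. Let $A_j^P$ and $A_j^u$ denote the sum in \eqref{Aj}
with $P$ or $u$ in place of $x$. Derivatives of $g$ are taken pointwise, for
$t\ne0$.

\begin{lemma}\label{kernel}
If $0<r\le R$ and $[-R,R]\subset(a,b)$, then
\[
\int_{-R}^R(\sigma A_m^ug-\ell g)
\ge m2^{-m-1}\alpha(r)-(m-1)\int_{-R}^Rg\,(\omega_RH+c).
\]
\end{lemma}

\begin{proof}
We treat $(0,R)$; the other half follows by reversing time. Define
\[
Tf(t)=\frac{m-1}{(t+r)^{m-1}}\int_0^t(s+r)^{m-2}f(s)\,ds,\qquad
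\kappa(t)=\Big(\frac r{t+r}\Big)^{m-1}.
\]
The operator $T$ is positive and $T1=1-\kappa$. We claim that
\begin{equation}\label{identity}
A_m^ug=mg\,(w-Tw).
\end{equation}
Let $\xi=-r/(t+r)$, so that $\xi'=g$. For fixed $t$, the Taylor polynomial of
$\dot u$ at $t$ of degree $m-2$ is
\[
Q(v)=\int_0^t\frac{(v-s)^{m-2}}{(m-2)!}\,w(s)\,ds .
\]
By Leibniz's rule, the terms of $A_m^ug(t)$ with $i\ge2$ add up to
$(\xi Q)^{(m)}(t)$. Since $\xi\cdot(Q-Q(-r))$ is a polynomial of degree less
than $m$, this equals $Q(-r)\xi^{(m)}(t)=-mg(t)Tw(t)$. The term with $i=1$ is
$mgw$, and \eqref{identity} follows.

Put $f=\ell+\omega_RH+c\ge0$. By \eqref{fenchel} and (A3),
$\sigma(t)w(s)\le H(t)+f(s)$ for $0<s<t<R$. Hence
$\sigma\,Tw\le(1-\kappa)H+Tf$. Using $\sigma w=H+\ell$ and \eqref{identity}, we
get
\[
\sigma A_m^ug-\ell g\ge g\,\big(m\kappa H+(m-1)\ell-mTf\big).
\]
By Fubini's theorem,
\[
m\int_0^Rg\,Tf
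\le\int_0^Rf(s)(s+r)^{m-2}\int_s^\infty\frac{m(m-1)r}{(t+r)^{m+1}}\,dt\,ds
=(m-1)\int_0^Rgf .
\]
So the terms containing $\ell$ cancel. Finally, $g\kappa\ge2^{-m-1}/r$ on
$(0,r)$.
\end{proof}

\begin{proposition}\label{morrey}
For every compact interval $I\subset(a,b)$ there are $K_0,\eta>0$ and
$R\in(0,1/2]$, with $2R<\operatorname{dist}(I,\{a,b\})$, such that for every
centre in $I$,
\[
\alpha(r)+\beta(r)\le K_0\qquad\text{whenever }0<r\le R\text{ and }N(r)\le\eta .
\]
\end{proposition}

\begin{proof}
Let $0<r\le R$ and $0<\delta<1$, and put $\alpha^*=\max_{[r,R]}\alpha$.
Splitting $[-R,R]$ dyadically gives $\int_{-R}^RgH\le C\alpha^*$.

\emph{Step 1: an inequality for $\alpha$.} Fix a smooth function $d\ge0$ with
$d(s)=|s|$ for $|s|\ge1$. We use the test function
\[
\varphi(t)=\chi_R(t)\,r^{-1}\big(1+\delta\,d(t/(\delta r))\big)^{-2}.
\]
It is nonnegative, so $\langle\cE,\varphi\rangle\le M\int\varphi\le C$. It
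equals $g$ for $\delta r\le|t|\le R$, and for $0\le i\le m-1$,
\begin{align*}
|(\varphi-g)^{(i)}|&\le C\delta r^{-1}(\delta r)^{-i}
&&(0<|t|\le\delta r),\\
|\varphi^{(i)}|&\le\min\big\{Cg|t|^{-i},\ C_\delta\,g\,(|t|+r)^{-i}\big\}
&&(0<|t|\le R).
\end{align*}
For $1\le l\le m-1$ we also have
\begin{equation}\label{taylor}
|P^{(l)}(t)|\le CN(r)(|t|+r)^{m-l},\qquad
|u^{(l)}(t)|\le|t|^{m-1-l}\int_{-|t|}^{|t|}|w| .
\end{equation}
On $[-R,R]$ it follows that
\[
|A_j^P\varphi|\le C_\delta N(r)\,g\quad(j\le m),\qquad
|A_j^u\varphi|\le C\omega_R\,g\quad(j<m),
\]
and on $[-\delta r,\delta r]$ that
\[
|A_m^u\varphi-A_m^ug|\le\frac{C\delta}r|w|+\frac C{r^2}\int_{-\delta r}^{\delta r}|w| .
\]
The part of the integral \eqref{weak} over $R\le|t|\le2R$ is bounded in absolute
value by a constant $C_R$, independent of $r$, $\delta$ and the centre.
Combining these estimates with Lemma~\ref{kernel} and \eqref{basic}, we obtain
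\begin{equation}\label{key}
\alpha(r)\le C_R+C\omega_R\alpha^*+C_\delta N(r)\alpha^*
+C\delta\big(\alpha(r)+\beta(r)\big)
+\frac{C\alpha(r)}r\int_{-\delta r}^{\delta r}|w| .
\end{equation}
Here $C$ depends on neither $R$ nor $\delta$. Fix $R$ so small that
$C\omega_R\le1/4$. Then fix $K\ge2C_R+4$ such that $\alpha(R)<K$ for every
centre.

\emph{Step 2: a bound for $\beta$.} Suppose that $N(r)\le1$ and $\alpha^*\le K$.
For $r\le\rho\le R/2$, \eqref{taylor} allows us to apply \eqref{bump} with
$\Lambda=C(1+\rho^{-1}\int_{-2\rho}^{2\rho}|w|)$. Since $\cE\le M$ and
$|\ell|\le\ell+2c$, this gives
\[
\beta(\rho)\le C+CK\Big(1+\frac1\rho\int_{-2\rho}^{2\rho}|w|\Big)
\le\tfrac12\beta(2\rho)+C_K .
\]
The last inequality is \eqref{equi} with $\delta=1$ and $\eps$ small. On
$[R/2,R]$ the function $\beta$ is bounded independently of the centre. Iteration
gives $\beta(r)\le K'$, with $K'$ independent of $r$, $\delta$ and the centre.

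\emph{Step 3: continuation.} By \eqref{equi}, we can fix $\delta$ so that the
last two terms of \eqref{key} add up to at most $1$ whenever $\alpha(r)\le K$
and $\beta(r)\le K'$. Then fix $\eta\le1$ with $C_\delta\eta K\le1$. If
$N(r)\le\eta$ and $\alpha^*\le K$, we conclude that
\[
\alpha(r)\le C_R+K/4+2<K .
\]
Now $\alpha$ is continuous, $\alpha(R)<K$, and $N$ is nonincreasing. If $\alpha$
reached $K$ on $\{r\le R:N(r)\le\eta\}$, the largest such $r$ would contradict
the last inequality. So the proposition holds with $K_0=K+K'$.
\end{proof}

\subsection{Scales at which the motion is almost polynomial}

Put $n=m-2$. The functions $A_1\varphi,\dots,A_{m-1}\varphi$ involve only $n$
derivatives of $\varphi$. Suppose that $\varphi$ is supported in a compact
interval $S\subset(a,b)$, and that $\sigma$ has bounded variation near $S$.
Inserting $A_m\varphi=(A_{m-1}\varphi)'+\varphi w$ in \eqref{weak} gives
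\[
\int A_{m-1}\varphi\,d\sigma
=\int H\varphi+\sum_{j=1}^{m-1}\int\cL_jA_j\varphi-\int\varphi\,d\cE .
\]
By approximation this holds for $\varphi\in C^n$. Integrating
$(A_{j-1}\varphi)'=A_j\varphi-\varphi x^{(j)}$ bounds each $A_j\varphi$, $j<m$,
in terms of $\varphi$ and $A_{m-1}\varphi$. Hence
\begin{equation}\label{star}
\Big|\int A_{m-1}\varphi\,d\sigma\Big|
\le\|\varphi\|_\infty|\cE|(S)
+C\big(\|\varphi\|_\infty+\|A_{m-1}\varphi\|_\infty\big)\int_SH .
\end{equation}
To bound the variation of $\sigma$, we must therefore solve
$A_{m-1}\varphi=\psi$ with $\varphi$ bounded. This is a linear equation of order
$n$ whose leading coefficient $\dot x$ may vanish. We first treat a single
point, with constants that depend on the point.

\begin{lemma}\label{bv}
Let $t_0\in[a,b)$ not be a rest point, and let $\cE$ be a finite measure on some
interval $(t_0,t_0+d)$. Then $\sigma$ has bounded variation on $(t_0,t_0+d)$ if
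$d$ is small enough. The same holds on the left of a point $t_0\in(a,b]$.
\end{lemma}

\begin{proof}
Let $t_0=0$ and $y=\dot x$. By \eqref{Aj} and \eqref{weak}, $\cE$ is the sum of
$(-1)^{m-1}(\sigma y)^{(m-1)}$ and derivatives of order at most $m-2$ of
integrable functions. So $\sigma y$ has bounded variation on $(0,d)$. If
$y(0)\ne0$, we are done.

Otherwise $n\ge1$, and $y$ has a zero of order at most $n$ at $0$. For small $d$
we then have $t^n\le C|y|$ and $t|y'|\le C|y|$ on $(0,d]$, with $C$ independent
of $d$. In particular $\sigma$ has bounded variation away from $0$.

Given $\psi\in C_c(0,d/2)$ with $|\psi|\le1$, let $\varphi\in C^n(0,d]$ be the
solution of $A_{m-1}\varphi=\psi$ that vanishes near $0$. Put
$\xi=\int_0^t\varphi$ and $B=1+\|\varphi\|_\infty\int_0^d|w|$. Since
$(\xi y)^{(n+1)}=\psi+\xi w$, integration gives $|(\xi y)'|\le Bt^n$ and
$|\xi y|\le Bt^{n+1}$. Therefore
\[
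|\varphi|=\Big|\frac{(\xi y)'}y-\frac{(\xi y)\,y'}{y^2}\Big|\le CB .
\]
For small $d$ this bounds $\|\varphi\|_\infty$ independently of $\psi$. On
$[d/2,d]$, $\varphi$ lies in the finite dimensional space of solutions of
$A_{m-1}\varphi=0$, so it is bounded in $C^n$ there.

Multiply $\varphi$ by a fixed cutoff equal to $1$ on $[0,d/2]$ and to $0$ near
$d$. This changes $A_{m-1}\varphi$ by a uniformly bounded function supported in
$[d/2,d)$. Now \eqref{star} bounds $|\int\psi\,d\sigma|$ independently of
$\psi$.
\end{proof}

We need an estimate that stays uniform when several zeros of $\dot x$ merge or
leave the real axis. For $y\in C^n[-1,1]$ write
$\|y\|_n=\max_{j\le n}\|y^{(j)}\|_\infty$ and
\[
B_y^n\Phi=\sum_{i=0}^n\binom{n+1}{i+1}\Phi^{(i)}y^{(n-i)} .
\]
Thus $A_{m-1}=B_{\dot x}^n$. For smooth $y$ and $\xi'=\Phi$, we have
$B_y^n\Phi=(\xi y)^{(n+1)}-\xi y^{(n+1)}$.

We shall use the following consequence of the interpolation inequalities
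$\|f^{(i)}\|_\infty\le\eps\|f^{(n)}\|_\infty+C_\eps\|f\|_\infty$, $i<n$, on a
unit interval. On any interval of length $\rho$,
\begin{equation}\label{interp}
|f|\le K,\quad \rho^n|f^{(n)}|\le K\Big(1+\sum_{i<n}\rho^i|f^{(i)}|\Big)
\quad\Longrightarrow\quad \max_{i\le n}\rho^i|f^{(i)}|\le C(K,n).
\end{equation}

\begin{lemma}\label{division}
For each $n\ge0$ there are $\eps_n,c_n,C_n>0$ with the following properties. Let
$y\in C^n[-1,1]$ be real, with $\|y\|_n=1$ and $\osc y^{(n)}<\eps_n$.
\begin{enumerate}
\item[\rm(a)] The functions $y,\dots,y^{(n)}$ have no common zero. Each of
$[-\frac12,-\frac14]$ and $[\frac14,\frac12]$ contains an interval of length
$c_n$ on which $|y|\ge c_n$.
\item[\rm(b)] For every smooth $\psi$ with $|\psi|\le1$, there are smooth
functions $\Phi_k$ with $|\Phi_k|\le C_n$ and $B_y^n\Phi_k\to\psi$ uniformly on
$[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
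Until Step 3, constants depend only on $n$. Let $Q$ be the Taylor polynomial of
$y$ at $0$ of degree $n$. Then $\|y-Q\|_n\le\eps_n$. For small $\eps_n$, part
(a) follows from the equivalence of norms on polynomials of degree at most $n$.
It holds for complex $y$ as well.

\emph{Step 1: smooth complex $y$.} We show by induction on $n$ that there is a
linear operator $\mathcal R_y$ on $C([-1,1];\mathbb C)$, of norm at most $C$,
with $B_y^n\mathcal R_y\psi=\psi$ in the sense of distributions. For $n=0$ take
$\mathcal R_y\psi=\psi/y$.

Let $n\ge1$. If $Q$ has no complex root in $\{|\zeta|<2\}$, then $|Q|$, and
hence $|y|$, is at least $1/C$ on $[-1,1]$. The equation is then regular, and we
solve it with zero Cauchy data.

Otherwise, extend $y$ to a $C^n$ function on $\R$ with $y^{(n)}$ constant on
each side of $[-1,1]$, and put
\[
Y(s+iv)=\sum_{j=0}^ny^{(j)}(s)\frac{(iv)^j}{j!}.
\]
This function is continuous, and $|Y-Q|\le C\eps_n$ on $\{|\zeta|\le3\}$. Some
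circle centred at $0$, with radius in $[2,3]$, has distance at least $1/(2n+2)$
from all roots of $Q$. Factoring $Q$ shows that $|Q|\ge1/C$ on this circle. For
small $\eps_n$, the function $Y$ has the same positive winding number on it as
$Q$. Hence $Y(\zeta)=0$ for some $|\zeta|<3$.

This says that the Taylor polynomial $\tilde Q$ of $y$ at
$\operatorname{Re}\zeta$, of degree $n$, vanishes at $\zeta$. The remainder
$e=y-\tilde Q$ satisfies $|e^{(j)}(t)|\le\eps_n|t-\zeta|^{n-j}$ for $j\le n$.
Put
\[
y_1=\frac y{t-\zeta}=\frac{\tilde Q}{t-\zeta}+\frac e{t-\zeta}.
\]
This function is smooth on $[-1,1]$, because $y(\zeta)=0$ if $\zeta\in[-1,1]$.
The first summand is a polynomial of degree at most $n-1$, with norm between
$1/C$ and $C$. For $j\le n$, the $j$-th derivative of the second is at most
$C\eps_n|t-\zeta|^{n-1-j}$ in modulus. Therefore
\[
C^{-1}\le\|y_1\|_{n-1}\le C,\qquad \osc y_1^{(n-1)}\le C\eps_n,\qquad
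|(t-\zeta)y_1^{(n)}|\le C\eps_n .
\]
For small $\eps_n$ the induction hypothesis applies to $y_1/\|y_1\|_{n-1}$. It
gives a right inverse $\mathcal R_{y_1}$ of $B_{y_1}^{n-1}$ of norm at most $C$.

Leibniz's rule gives the factorization
\[
B_y^n\Phi=D\big(B_{y_1}^{n-1}\Phi\big)+(t-\zeta)y_1^{(n)}\Phi,\qquad
D=(t-\zeta)\frac d{dt}+n+1 .
\]
Let $t_*$ be the point of $[-1,1]$ nearest to $\zeta$, and define
\[
\mathcal Sf(t)=(t-\zeta)^{-n-1}\int_{t_*}^t(s-\zeta)^nf(s)\,ds ,
\]
with value $f(\zeta)/(n+1)$ if $t=\zeta$. Then $\mathcal Sf$ is continuous and
$D\mathcal Sf=f$ in the sense of distributions. Also $\|\mathcal S\|\le1$,
because $|s-\zeta|$ and $|t-t_*|$ are at most $|t-\zeta|$. So
$B_y^n\mathcal R_{y_1}\mathcal S$ differs from the identity by an operator of
norm at most $C\eps_n$. A Neumann series completes the induction.

\emph{Step 2: smoothness.} If $y$ and $\psi$ are smooth, so is
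$\Phi=\mathcal R_y\psi$. Indeed, let $\xi'=\Phi$ and suppose that $\xi\in C^k$.
From $(\xi y)^{(n+1)}=\psi+\xi y^{(n+1)}$ we get $\xi y\in C^{k+n+1}$. By (a),
the zeros of $y$ have order at most $n$. Since $\xi$ is bounded, $\xi y$
vanishes at each of them to at least the same order. Hence $\xi\in C^{k+1}$.

\emph{Step 3: real $y\in C^n$.} By (a), the zero set $Z$ of $y$ is finite. Put
$\rho(t)=\min\{1,\operatorname{dist}(t,Z)\}$. Taylor's formula at the zeros
gives a constant $K$, depending on $y$, such that
\begin{equation}\label{order}
\rho^n\le K|y|,\qquad \rho^j|y^{(j)}|\le K|y|\quad(j\le n).
\end{equation}
Choose real polynomials $y_k\to y$ in $C^n$ that agree with $y$ to order $n$ on
$Z$. Then $|(y-y_k)^{(j)}|\le o(1)\rho^{n-j}$ uniformly. So for large $k$,
\eqref{order} holds for $y_k$ with a constant independent of $k$.

Steps 1 and 2, applied to $y_k/\|y_k\|_n$, give smooth $\Phi_k$ with
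$B_{y_k}^n\Phi_k=\psi$ and $|\Phi_k|\le C_n$. Taking real parts, we may suppose
$\Phi_k$ real. Divide the equation by $y_k$, and apply \eqref{interp} on an
interval of length $\rho(t)/2$ containing $t$. This gives
$\rho^i|\Phi_k^{(i)}|\le K'$ for $i\le n$, with $K'$ independent of $k$. Hence
$B_y^n\Phi_k-\psi=B_{y-y_k}^n\Phi_k\to0$ uniformly.
\end{proof}

\begin{proposition}\label{linear}
Let $r\le1$ and $[-r,r]\subset(a,b)$. If $\int_{-r}^r|w|<\eps_n\,rN(r)$, then
\[
\esssup_{(-r/4,\,r/4)}|\sigma|
\le C\Big(1+\frac1{N(r)}\Big)\big(\alpha(r)+\beta(r)\big).
\]
\end{proposition}

\begin{proof}
Put $y(s)=\dot x(rs)/(\Lambda r^{m-1})$, with $\Lambda>0$ chosen so that
$\|y\|_n=1$. Then $\Lambda\ge N(r)$ and $\osc y^{(n)}<\eps_n$. By
Lemma~\ref{division}(a), there is no rest point in $[-r,r]$. By Lemma~\ref{bv},
applied on both sides of each point, $\sigma$ has bounded variation on $[-r,r]$.

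We have $|x^{(l)}|\le\Lambda r^{m-l}$ on $[-r,r]$ for $1\le l\le m-1$. So
\eqref{bump} and $H\ge1$ give
\begin{equation}\label{mass}
|\cE|\big([-\tfrac r2,\tfrac r2]\big)\le Mr+\langle M-\cE,\chi_{r/2}\rangle
\le C(1+\Lambda)\,r\,\big(\alpha(r)+\beta(r)\big).
\end{equation}

Let $\psi\in C_c^\infty(-\frac14,\frac14)$ with $|\psi|\le1$, and take $\Phi_k$
from Lemma~\ref{division}(b). Let $\tilde\chi$ be a smooth cutoff, with
derivatives bounded in terms of $n$, that rises from $0$ to $1$ on the first
interval of Lemma~\ref{division}(a) and returns to $0$ on the second. By
\eqref{interp}, the $C^n$ norm of $\Phi_k$ on these two intervals is at most $C$
for large $k$. The commutator
\[
\psi_k=B_y^n(\tilde\chi\Phi_k)-\tilde\chi B_y^n\Phi_k
\]
is supported in them, and contains only derivatives of $y$ and $\Phi_k$ of order
less than $n$. Thus $\|\psi_k\|_{C^1}\le C$, and integration by parts gives
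$|\int\psi_k(t/r)\,d\sigma|\le C\alpha(r)$.

Now put $\varphi_k(t)=(\tilde\chi\Phi_k)(t/r)/(r\Lambda)$. Then
$\|\varphi_k\|_\infty\le C/(r\Lambda)$, and
\[
A_{m-1}\varphi_k(t)=\psi(t/r)+\psi_k(t/r)+o(1)
\]
uniformly. Insert this in \eqref{star}, use \eqref{mass}, and let $k\to\infty$:
\[
\Big|\int\psi(t/r)\,d\sigma\Big|
\le C\Big(1+\frac1\Lambda\Big)\big(\alpha(r)+\beta(r)\big).
\]
This bounds the variation of $\sigma$ on $(-r/4,r/4)$. The mean of $|\sigma|$ on
that interval is at most $C\alpha(r)$, and the proposition follows.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

(i) Fix a compact interval $I\subset(a,b)$, and take $R$, $K_0$, $\eta$ from
Proposition~\ref{morrey}. Enlarge $K_0$ so that $\alpha(R)+\beta(R)\le K_0$ for
every centre in $I$. Take as centre a Lebesgue point $t_0\in I$ of $\sigma$.

If $t_0$ is a rest point, then $N\equiv0$. So $\alpha(r)\le K_0$ for all
$r\le R$, and $|\sigma(t_0)|\le CK_0$.

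Otherwise $N(r)\to\infty$ as $r\to0$. Let $r_1=R$ if $N(R)\ge\eta$, and define
$r_1<R$ by $N(r_1)=\eta$ if not. In both cases
\[
N(r_1)\ge\eta,\qquad \alpha(r_1)+\beta(r_1)\le K_0 .
\]
By \eqref{equi} there is $\delta\in(0,1)$, independent of $t_0$, such that
$r=\delta r_1$ satisfies
\[
\int_{-r}^r|w|<\eps_n\eta\,r_1\le\eps_n\,r_1N(r_1)\le\eps_n\,rN(r).
\]
Proposition~\ref{linear} gives $|\sigma(t_0)|\le C(1+1/\eta)K_0/\delta$. Thus
$\sigma$, and with it $w$, is essentially bounded on $I$.

(ii) By (i) and symmetry, it suffices to consider a neighbourhood of $a$. If $a$
is not a rest point, Lemma~\ref{bv} shows that $\sigma$, and hence $w$, is
bounded near $a$.

Suppose that $a=0$ is a rest point. For $-1\le t<0$ put $x(t)=x(0)$ and
$\cL(t,\cdot)=\cL(0,\cdot)$. The hypotheses are preserved, and the extended
function is admissible. Its energy is constant for $t<0$, so it is at most some
$M'\ge0$ away from $0$. For a test function $\varphi$, \eqref{Aj} and
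\eqref{taylor} give
\[
|\langle\cE,\chi_\rho\varphi\rangle|
\le C_\varphi\int_{-2\rho}^{2\rho}(H+|\ell|)
+\frac{C_\varphi}\rho\int_0^{2\rho}|\sigma|\int_0^{2\rho}|w| .
\]
By \eqref{fenchel} with $v=\pm w(s)$, (A4) and (A3),
\[
|\sigma(t)|\,|w(s)|\le H(t)+C\big(H(s)+|\ell(s)|\big).
\]
Hence $\langle\cE,\chi_\rho\varphi\rangle\to0$ as $\rho\to0$. Writing
$\varphi=\chi_\rho\varphi+(1-\chi_\rho)\varphi$, we get $\cE\le M'$ on $(-1,b)$.
Part (i) now bounds $w$ near $0$. \qed

\section{Conclusions}

Ostrogradsky's energy gives no pointwise control of the highest derivative.
Nevertheless, for scalar admissible functions and Lagrangians satisfying
(A1)--(A3), an upper bound on the energy over an interval makes the highest
derivative locally bounded. In this class the duBois-Reymond condition yields
regularity in every order, as Sidi Ammi and Torres envisaged, without minimality
or the Euler-Lagrange equation. In contrast with the first-order case, the
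restriction to scalar functions is necessary. We have proved the sharp
inequality \eqref{erdmann} only under the smoothness assumptions of
Theorem~\ref{sharp}, and we do not know whether it holds for all admissible
rest-to-rest motions.

\end{document}
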